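# On the Exact Speed of Stochastic CART Model Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic CART search explores the binary trees with $\ell$ internal nodes by a Metropolis-Hastings chain that prunes one node and grows another. Ispány and Krasznahorkay (2006) bounded its mixing time by $O(\ell^4)$. We prove that, for every risk function of bounded range, the relaxation time and the inverse log-Sobolev constant have exact order $\ell^{\theta}$, where $\theta=2.76498\ldots$ is determined by a gamma function equation. The order of the mixing time lies between $\ell^\theta$ and $\ell^\theta\log\ell$, and it is $\ell^\theta$ for symmetric risks.

**Zusammenfassung:** Wir bestimmen die genaue Ordnung $\ell^{2.76498\ldots}$ der Relaxationszeit der stochastischen CART-Suche. Bis auf höchstens einen logarithmischen Faktor ist dies auch die Ordnung der Mischzeit.

**Keywords:** Decision Trees, MCMC Methods, Log-Sobolev Inequality.

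## 1 Introduction

A classification tree cuts the predictor space into cells by successive binary splits, and a risk function measures its quality. The CART method of Breiman et al. (1984) chooses the splits greedily. Chipman et al. (1998) proposed a random search instead. Ispány and Krasznahorkay (2006) turned it into a Metropolis-Hastings (MH) chain for a risk $R$ on the trees with $\ell$ internal nodes. Their main result (Theorem 2 there), based on canonical paths, is the mixing time bound
$$\tau(\varepsilon)\le e^{2C_R}\ell^3(\ell\log4+\log\varepsilon^{-1}+C_R),\qquad C_R:=\max R-\min R.\tag{1}$$

We find the true exponent. Define $a=0.39526\ldots\in(0,1/2)$, $z$ and $\theta$ by
$$\Gamma(1-2a)=2\Gamma(1-a)^2,\qquad z:=\frac1{2a},\qquad \theta:=z+\frac32=2.76498\ldots\tag{2}$$
The ratio $\Gamma(1-2a)/\Gamma(1-a)^2$ increases from $1$ to $\infty$ and is below $2$ at $a=1/3$. Hence the root is unique, $a>1/3$, and $1<z<3/2$. Our main theorem replaces (1) by
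$$\tau(\varepsilon)\le Ce^{C_R}\ell^\theta\big(\log(\ell+C_R)+\log\varepsilon^{-1}\big)$$
and shows that $\theta$ cannot be lowered for any risk of bounded range.

We know of no earlier improvement of (1). The closest work is that of Caraceni and Stauffer (2020), who obtained polynomial bounds for leaf-moving chains on plane trees from an explicit form of the growth scheme of Luczak and Winkler (2004). We also use this scheme, but it has to be corrected to reach the right exponent. Chains that may alter the interior of a tree were studied by Aldous (2000), Féray and Teyssier (2026) and Alev et al. (2026). For Bayesian CART, the dependence on the sample size was studied by Ronen et al. (2022) and Kim and Ročková (2023).

Our induction over subtrees is in the spirit of Lu and Yau (1993) and Alev et al. (2026). The equation for $a$ is known from the mode-coupling theory of glasses (Leutheusser, 1984; Bengtzelius et al., 1984).

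Section 2 collects facts on binary trees, and Section 3 defines the chain. In Section 4 we analyze growing and pruning without the size constraint. Section 5 transfers the result to trees of fixed size, and Section 6 derives functional inequalities. The main results, Theorems 3 and 4, are stated and proved in Section 7.

## 2 Binary Trees

We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constant factors. Let $\mathcal T_n$ be the set of ordered binary trees $T$ with $|T|=n$ internal nodes, and put
$$c_n:=|\mathcal T_n|=\frac1{n+1}\binom{2n}n,\qquad \mu_n:=\tfrac12c_n4^{-n}\asymp(n+1)^{-3/2}.$$
The tree of size $0$ is denoted by $\circ$, and any other tree is a pair $(T_1,T_2)$. The subtree of $S$ at a node $v$ is $S_v$, and the father of $v$ is $\bar v$. Splitting a leaf $u$ of $S$ gives the tree $S+u$. A node is *prunable* if both its sons are leaves, and $p(T)$ is the number of prunable nodes. A *flip* exchanges the two subtrees below a node. A function is *symmetric* if it is invariant under all flips.

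The symbols $\mathbb E_n$, $\operatorname{Var}_n$, $\operatorname{Ent}_n$ refer to the uniform law on $\mathcal T_n$, where $\operatorname{Ent}h=\mathbb E[h\log(h/\mathbb Eh)]$. For $f$ on $\mathcal T_{n+1}$ and $g$ on $\mathcal T_n$ let
$$d_n(f,g):=\mathbb E_{n+1}f-\mathbb E_ng,\qquad \mathcal E_n(f,g):=\mathbb E_n\sum_{u\text{ leaf of }S}\big(f(S+u)-g(S)\big)^2.\tag{3}$$

**Definition 1.** *The growth cost $r_n$ is the least constant such that $d_n^2\le r_n\mathcal E_n$ for all $f,g$.*

For $n\ge1$ and $0\le k<n$ write $k':=n-1-k$ and $t_k:=1+\min\{k,k'\}$. The probability that $|S_1|=k$ is
$$P_n(k)=\frac{\mu_k\mu_{k'}}{2\mu_n}\asymp t_k^{-3/2}.$$
Let $d_k^{\mathrm L}$ be the mean of $f$ on $\mathcal T_{k+1}\times\mathcal T_{k'}$ minus the mean of $g$ on $\mathcal T_k\times\mathcal T_{k'}$. Let $e_k^{\mathrm L}$ be the mean on $\mathcal T_k\times\mathcal T_{k'}$ of the sum in (3) restricted to the leaves of $S_1$. Define $d_k^{\mathrm R}$ and $e_k^{\mathrm R}$ likewise by growing $S_2$. Then $(d_k^{\mathrm L})^2\le r_ke_k^{\mathrm L}$ and $(d_k^{\mathrm R})^2\le r_{k'}e_k^{\mathrm R}$. Put
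$$B_n(f,g):=\sum_kP_n(k)\big[(k'+1)e_k^{\mathrm L}+(k+1)e_k^{\mathrm R}\big].\tag{4}$$

The *growth walk* descends from the root of $S$ to a leaf. At a node whose two subtrees have sizes $k$ and $k'$, it enters the first with probability
$$\xi(k,k'):=\frac{(k+1)(2k+1)(k+3k'+3)}{n(n+1)(2n+1)}=1-\xi(k',k),\qquad n=k+k'+1.\tag{5}$$
Let $\nu(v)$ be the probability that the walk visits $v$. The next result is due to Luczak and Winkler (2004) and Caraceni and Stauffer (2020); see Caraceni et al. (2024, Theorem 2.4).

**Theorem 1.** *If $S$ is uniform on $\mathcal T_n$ and the growth walk ends at $u$, then $S+u$ is uniform on $\mathcal T_{n+1}$.*

In particular $r_n\le1$. A node subscript, as in $d_v,\mathcal E_v,B_v,\mathbb E_v,\operatorname{Var}_v$, means that the part of $S$ outside $S_v$ is frozen and $f,g$ are regarded as functions of the subtree at $v$. Suppose that weights $h_v$ depend only on this frozen part and sum to $1$ along every path from the root to a leaf. Theorem 1, applied to $S$ and to each $S_v$, gives
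$$d_n=\mathbb E_n\sum_vh_v\nu(v)d_v,\qquad\text{and also}\qquad \mathcal E_n=\mathbb E_n\sum_vh_v\mathcal E_v.\tag{6}$$
One such choice is the indicator of the cut
$$A_i:=\{v:|S_v|\le i<|S_{\bar v}|\},\qquad 0\le i<n.$$
Given $A_i$ and the sizes of the subtrees at its nodes, these subtrees are independent and uniform.

**Lemma 1.**

1. *$\xi(k,k')\asymp\big((k+1)/(n+1)\big)^2$.*
2. *With the outside of $S_v$ fixed, $\nu(v)$ is nondecreasing in $j=|S_v|$. It changes by a factor $1+O(1/j)$ from $j-1$ to $j$.*
3. *$\mathbb E_n\sum_{v\in A_i}\nu(v)^2\le\big((i+1)/(n+1)\big)^c$ for an absolute $c>0$.*
4. *$\mathbb E_n\sum_{v\text{ internal}}\nu(v)|S_v|^{z-3/2}\lesssim n^{z-1}$.*

*Proof.* Part 1 follows from (5). The logarithmic derivative of $\xi(k',k)$ in $k$ lies in $[-3/n,0]$. Using this when $k\ge k'$, and (5) directly when $k<k'$, we get
$$0\le\partial_k\log\xi(k,k')\lesssim\frac{k'+1}{(k+1)(n+1)}=\frac1{k+1}-\frac1{n+1}.$$
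This telescopes along the path to $v$ and proves part 2.

From a uniform tree of size $n$, the walk enters a uniform subtree of size $k$ with probability
$$2P_n(k)\xi(k,k')\asymp n^{-1/2}(k+1)^{1/2}(k'+1)^{-3/2}.$$
So the event $k\le k'$, on which $\xi\le1/2$, has probability $\gtrsim n^{-1/2}$, while $(k'+1)/(k+1)$ has mean $\lesssim n^{-1/2}$. Therefore
$$\xi\cdot\Big(\frac{n+1}{k+1}\Big)^c\le\xi+c\,\frac{k'+1}{k+1}$$
has mean at most $1$ for small $c$. Thus $\nu(v)(|S_v|+1)^{-c}$ is a supermartingale along the walk, and stopping at $A_i$ gives part 3. The same event shows that the expected one-step decrease of $|S_v|^{z-1}$ is $\gtrsim|S_v|^{z-3/2}$. Summing over the steps gives part 4. ∎

## 3 The MH Chain and Its Mixing Time

Fix $\ell\ge2$ and any $R:\mathcal T_\ell\to\mathbb R$, and let $\pi\propto e^{-R}$. The chain of Ispány and Krasznahorkay (2006) stays put with probability $1/2$. Otherwise it proposes to prune a uniform prunable node and to split one of the other $\ell-1$ leaves, chosen uniformly. Two trees are thus neighbors if $T=S+u$ and $T'=S+u'$ with $u\ne u'$, and then $S$ is unique. After the MH correction, the kernel satisfies
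$$\pi(T)K(T,T')=\frac1{2(\ell-1)}\min\Big\{\frac{\pi(T)}{p(T)},\frac{\pi(T')}{p(T')}\Big\}.\tag{7}$$

Let $\tau(\varepsilon)$ be the first time at which the variation distance from $\pi$ is at most $\varepsilon$ for every starting tree. The Dirichlet form, the spectral gap and the log-Sobolev constant are
$$\mathcal D(f):=\sum_{\{T,T'\}}\pi(T)K(T,T')(f(T)-f(T'))^2,$$
$$\mathrm{gap}:=\inf_f\frac{\mathcal D(f)}{\operatorname{Var}_\pi f},\qquad\alpha:=\inf_f\frac{\mathcal D(f)}{\operatorname{Ent}_\pi f^2}.$$
The following facts are from Diaconis and Saloff-Coste (1996, Lemma 3.1 and Theorem 3.7) and Levin and Peres (2017, Theorem 12.5). The continuous time $L^2$ bound carries over to discrete time because all eigenvalues are nonnegative.

**Theorem 2.** *For a finite irreducible reversible chain with $K(x,x)\ge1/2$ we have $2\alpha\le\mathrm{gap}$ and $\tau(\varepsilon)\ge(\mathrm{gap}^{-1}-1)\log\frac1{2\varepsilon}$. Moreover, for $c\ge0$,*
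$$\|K^t(x,\cdot)/\pi-1\|_{L^2(\pi)}\le e^{1-c}\quad\text{whenever}\quad t\ge\frac{\log_+\log\pi(x)^{-1}}{4\alpha}+\frac c{\mathrm{gap}}.$$

We also use tensorization: under a product measure, variance and entropy are at most the sum of their averaged one-coordinate versions.

## 4 Growing and Pruning without the Size Constraint

Let $0\le\delta\le1/2$, $\sigma:=(1-\delta)/2$ and $w:=\sigma(1-\sigma)$. Consider the continuous time chain $X_t$ on all finite binary trees in which each leaf splits at rate $w$ and each prunable node is pruned at rate $1$. Related processes appear in Fayolle et al. (2004). This chain does not explode, and it is reversible for the Galton-Watson law $Q(T):=(1-\sigma)w^{|T|}$. Using the same Poisson clocks for two copies preserves inclusion of trees.

For a function $h$ of time write $\hat h(\lambda):=\int_0^\infty e^{-\lambda t}h(t)\,dt$ and $\tilde h:=\lambda\hat h$. Let $q_T(t):=\mathbb P_T(X_t=\circ)/Q(\circ)$. It decreases in $T$, is at most $2$, and satisfies
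$$\mathbb E_Q\,q_T(t)=1,\qquad \mathbb E_Q\,q_T(t)q_T(t')=q_\circ(t+t').$$
By the spectral theorem,
$$q_\circ=1+\frac\sigma{1-\sigma}\varphi,\qquad\varphi(t)=\int e^{-yt}\rho(dy),$$
for a probability measure $\rho$ on $(0,\infty)$. In this section $x:=\tilde\varphi(\lambda)\in(0,1)$.

Until the chain started at $(T_1,T_2)$ hits $\bullet:=(\circ,\circ)$, its two subtrees move as independent copies of $X$. By the strong Markov property, $\hat q_T/\widehat{q_{T_1}q_{T_2}}$ does not depend on $T$. Averaging over $Q$ identifies the ratio:
$$\hat q_T=(1-x)\,\widehat{q_{T_1}q_{T_2}}.\tag{8}$$
The backward equation at $\circ$ gives $\hat q_\circ-\hat q_\bullet=(1-x)/(1-\sigma)^2$. Inserting (8) for $T=\bullet$ and simplifying, we obtain
$$(1-\sigma)\Big(\delta x+\frac{x^2}{1-x}\Big)=\lambda+\sigma^2\widetilde{\varphi^2}(\lambda).\tag{9}$$

Send the flow $\vartheta_\lambda(S,u):=wQ(S)(\hat q_S-\hat q_{S+u})\ge0$ from $S$ to $S+u$. By the backward equation, its net outflow at $T$ is $1_{T=\circ}-\lambda Q(T)\hat q_T$. The total flow from size $k$ to size $k+1$ is therefore $\lambda\sum_{|T|>k}Q(T)\hat q_T$, which tends to $0$. Summation by parts gives
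$$w\sum_{S,u}Q(S)(\hat q_S-\hat q_{S+u})^2=\hat q_\circ-\lambda\mathbb E_Q\hat q_T^2\le\hat q_\circ-\lambda^{-1}\le\hat\varphi(\lambda).\tag{10}$$

Equation (9) is a form of the schematic mode-coupling equation. The next lemma establishes the power law predicted for it by Leutheusser (1984) and Bengtzelius et al. (1984), in the form that we need.

**Lemma 2.** *For $0<\lambda\le1$ we have $\tilde\varphi(\lambda)\lesssim\lambda^a\lesssim\delta+\tilde\varphi(\lambda)$, uniformly in $\delta$.*

*Proof.* Put $N[h]:=\widetilde{h^2}-2\tilde h^2$. If $h_1,h_2$ are Laplace transforms of finite measures $\rho_1,\rho_2$ on $[0,\infty)$, then
$$\widehat{h_2^2}(\lambda)-\widehat{h_1^2}(\lambda)=\int(\hat h_2-\hat h_1)(\lambda+y)\,(\rho_1+\rho_2)(dy).$$
Hence, if $\tilde h_1\le\tilde h_2$ on $[\lambda,\infty)$ with equality at $\lambda$, then $N[h_1](\lambda)\le N[h_2](\lambda)$.

Equation (9) implies
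$$N[\varphi]\ge2\delta x-4\lambda,\qquad N[\varphi+\delta]\lesssim(x+\delta)^3,\qquad x\ge\frac\lambda{1+\lambda}.\tag{11}$$
The middle bound is trivial for $x>1/2$. For $x\le1/2$ it follows from $N[\varphi+\delta]=N[\varphi]-2\delta x-\delta^2$ and $(1-\sigma)/\sigma^2=2+O(\delta)$.

Fix $b\in(a,1/2)$ and let $h_\pm(t):=\int_0^1e^{-yt}(y^{a-1}\pm y^{b-1})\,dy$. For $t\ge1$ we have $h_\pm(t)=\Gamma(a)t^{-a}\pm\Gamma(b)t^{-b}+O(e^{-t})$. So $\tilde h_\pm\asymp\lambda^a$ on $(0,1]$. By (2) the terms of order $\lambda^{2a}$ cancel in $N[h_\pm]$, leaving
$$N[h_\pm]=\pm2\Gamma(a)\Gamma(b)\big[\Gamma(1-a-b)-2\Gamma(1-a)\Gamma(1-b)\big]\lambda^{a+b}+O(\lambda^{2b}).$$
The bracket is positive, because $\Gamma(1-a-b)/\Gamma(1-b)$ is strictly increasing in $b$. Thus $\pm N[h_\pm]\ge c\lambda^{a+b}$ on some $(0,\lambda_0]\subset(0,1]$.

For large $A$ we have $\tilde\varphi<A\tilde h_-$ on $[\lambda_0,\infty)$. At a largest point of equality we would get $-4\lambda\le-cA^2\lambda^{a+b}$, which is false when $cA^2>4$. So $\tilde\varphi<A\tilde h_-$ everywhere.

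For small $\eta$, (11) gives $\eta\tilde h_+<\tilde\varphi+\delta$ on $[\lambda_0,\infty)$. At a largest point of equality we would get $\eta^2\lambda^{a+b}\lesssim\eta^3\lambda^{3a}$. This is false for small $\eta$, since $b<2a$. ∎

**Lemma 3.** *For every integer $s\ge4$ and all functions $F,G$ on trees,*
$$\Big(\sum_{j=1}^s\mu_j\Big|\sum_{i<j}d_i(F,G)\Big|\Big)^2\lesssim s^{3/2}\sum_{j<s}\mu_j\big[s^{z-2}\mathcal E_j(F,G)+\operatorname{Var}_j(F-G)\big].$$

*Proof.* Take $\delta=s^{-1/2}$, so that $Q(T)\asymp4^{-|T|}$ for $|T|\le s$.

*Step 1: the energy of the flow.* Since $\varphi$ decreases, Lemma 2 gives $\varphi(t)\lesssim t^{-a}$. By (11), $2\delta\hat\varphi\le4+\widehat{\varphi^2}$. Using $\varphi^2\le\delta\varphi+\varphi^21_{\varphi>\delta}$, we obtain
$$\delta\hat\varphi\lesssim1+\int_0^{C\delta^{-1/a}}t^{-2a}\,dt,\qquad\text{so}\qquad\hat\varphi\lesssim s^{z-1/2}.$$

*Step 2: the total flow leaving a tree.* Let $J_S:=\sum_u(q_S-q_{S+u})\ge0$. Then $\hat J_\circ=(1-x)/(1-\sigma)^2$. For $S\ne\circ$, (8) shows that $\hat J_S$ is $1-x$ times the Laplace transform of $J_{S_1}q_{S_2}+q_{S_1}J_{S_2}$.

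The mean $M:=\mathbb E_Q\hat J$ therefore satisfies $M\le2+(1-\delta)(1-x)M$, whence $M\le4/(\delta+x)$. For $Y(\lambda):=\mathbb E_Q\hat J^2$, use $q_\circ(t+t')\le1+\varphi(t+t')$ in the square terms and $q\le2$ in the cross term. This gives
$$Y(\lambda)\le(1-x)^2\Big[8+(1-\delta)\Big(Y(\lambda)+\int Y(\lambda+y)\rho(dy)+4M^2\Big)\Big].$$
By (11), $(1-x)^{-2}\ge1+2x+\lambda^2$. Hence
$$(\delta+2x+\lambda^2)Y(\lambda)\le\int Y(\lambda+y)\rho(dy)+C(\delta+x)^{-2}.\tag{12}$$

Fix $\lambda_*\le1$. As $\hat J_S\le2(|S|+1)/\lambda$ and $Q$ has exponential tails, $\lambda Y(\lambda)$ attains a finite maximum $Z$ on $[\lambda_*,\infty)$. At the maximizer, $\lambda\int Y(\lambda+y)\rho(dy)\le Zx$, so
$$(\delta+x+\lambda^2)Z\lesssim\lambda(\delta+x)^{-2}.$$
If $\lambda\ge1$, then $Z\lesssim1$. Otherwise Lemma 2 and $3a>1$ give $Z\lesssim\lambda^{1-3a}\le\lambda_*^{1-3a}$. Thus $Y(\lambda)\lesssim\lambda^{-3a}$ on $(0,1]$.

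Next, $\rho((0,y])\le2\tilde\varphi(y)\lesssim y^a$. Choose $y_0\asymp\delta^{1/a}$ with $\rho((0,y_0])\le\delta/2$. Since $Y$ decreases, (12) and a dyadic summation give, for all $\lambda>0$,
$$\frac\delta2Y(\lambda)\le\int_{y>y_0}Y(y)\rho(dy)+C\delta^{-2}\lesssim y_0^{-2a}+\delta^{-2}\lesssim\delta^{-2}.$$
So $Y\lesssim s^{3/2}$.

*Step 3: conclusion.* As $\lambda\downarrow0$, $\vartheta_\lambda$ increases to a flow $\vartheta$ with net outflow $1_{T=\circ}-Q(T)$. By (10) and the first two steps,
$$\sum_{S,u}\frac{\vartheta(S,u)^2}{Q(S)}\lesssim s^{z-1/2},\qquad\sum_S\frac{\big(\sum_u\vartheta(S,u)\big)^2}{Q(S)}\lesssim s^{3/2}.\tag{13}$$
Move the mass $Q(T)$ of each tree with $|T|\le s$ back to $\circ$, dividing it among incoming edges in proportion to $\vartheta$. By downward induction on the size, no edge carries more than $\vartheta$. Hence, for any function $H$,
$$\sum_{|T|\le s}Q(T)|H(T)-H(\circ)|\le\sum_{|S|<s}\sum_u\vartheta(S,u)|H(S+u)-H(S)|.$$
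Take $H(T):=F(T)+\sum_{i<|T|}\mathbb E_i(F-G)$. Then $\mathbb E_jH-H(\circ)=\sum_{i<j}d_i(F,G)$, and
$$H(S+u)-H(S)=\big[F(S+u)-G(S)\big]-\big[(F-G)(S)-\mathbb E_{|S|}(F-G)\big].$$
Cauchy-Schwarz and (13) finish the proof. ∎

For the lower bound we take $\delta=0$, so that $Q(\mathcal T_n)=\mu_n$. For $s\ge1$ and $\lambda=s^{-z}$ define
$$\psi_s(T):=\hat q_T/\hat q_\circ=\mathbb E_Te^{-\lambda\tau_\circ},$$
where $\tau_\circ$ is the hitting time of $\circ$. This function is symmetric, decreases in $T$, and increases to $1$ as $s\to\infty$.

**Lemma 4.** *For $k\ge0$, with $s/0:=\infty$,*
$$\sum_{j\ge k}\mu_j\mathcal E_j(\psi_s,\psi_s)\lesssim s^{-z-1/2}\min\{1,(s/k)^4\},\qquad\mu_k\mathbb E_k\psi_s\lesssim s^{-3/2}(s/k)^5.$$

*Proof.* The moments $M_p(t):=\mathbb E_\circ|X_t|^p=\mathbb E_Q|T|^pq_T(t)$ are nondecreasing in $t$, because the chain is monotone and starts from its least state. Expanding $(1+|T_1|+|T_2|)^p$ and using (8), we get for $1\le p\le4$
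$$x\tilde M_p\lesssim\sum_{i,j<p,\ i+j\le p}\widetilde{M_iM_j}.$$
To justify the cancellation of $\tilde M_p$, first truncate all sizes at a constant; the bounds below do not depend on it. Lemma 2, the inequality $M_p(t)\le e\tilde M_p(1/t)$ and induction on $p$ give $M_p(t)\lesssim(1+t)^{a(2p-1)}$. As $\psi_s\le\lambda\hat q_T$, it follows that
$$\mathbb E_Q|T|^4\psi_s(T)\lesssim s^{7/2}.$$
By Theorem 1, $\mathbb E_k\psi_s$ decreases in $k$, and the second claim follows.

By (10) and Lemma 2, the full sum in the first claim is $\lesssim\lambda^{1+a}=s^{-z-1/2}$. The flow $\vartheta_\lambda/\hat q_\circ$ has no source other than $\circ$, and $0\le\psi_s\le1$. Summation by parts therefore bounds $w\sum_{j\ge k}\mu_j\mathcal E_j(\psi_s,\psi_s)$ by the amount of this flow leaving size $k$. That amount is $\lambda\sum_{|T|>k}Q(T)\psi_s(T)\lesssim\lambda s^{7/2}k^{-4}$. ∎

## 5 The Growth Cost

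Theorem 1 alone gives $r_n\le\mathbb E_n\sum_u\nu(u)^2$, which is $n^{-0.697\ldots+o(1)}$ by Caraceni et al. (2024). We need the exponent $z-2=-0.735\ldots$. To get it, we stop the growth walk at small subtrees and apply Lemma 3 there. The variance terms of disjoint subtrees are orthogonal, which makes their total contribution small.

**Lemma 5.** *Given $0<\kappa<1/4$ and $\eta>0$, there are $C_0,m_0$ with the following property. Let $m\ge m_0$, and let $\omega_k$ vanish outside $[\kappa m,(1-\kappa)m]$ and satisfy $|\omega_{k+1}-\omega_k|\le1/m$. Then, with $I:=[\kappa m/2,(1-\kappa/2)m]$, for all $F,G$,*
$$\Big(\sum_k\mu_k\omega_kd_k(F,G)\Big)^2\le m^{-1/2}\sum_{k\in I}\mu_k\big[C_0m^{z-2}\mathcal E_k(F,G)+\eta\operatorname{Var}_k(F-G)\big].$$

*Proof.* Let $s:=\lfloor\kappa'm\rfloor$, where $\kappa'\le\kappa/6$ is chosen below. Let $\Theta(j)$ be a fixed smooth nondecreasing function of $j/s$ that is $0$ for $j\le s/2$ and $1$ for $j\ge s$.

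The *spine* $\gamma_v$ of a non-root node $v$ consists of the path to $v$ and the sizes of the subtrees hanging from this path. For a spine $\gamma$ we use the following notation.

- $N_\gamma$ is the number of internal nodes outside $S_v$.
- $b_\gamma$ is the size of the subtree at the brother of $v$, and $\zeta_\gamma:=\min\{1,(b_\gamma+1)/s\}$.
- $Q_\gamma$ is $4^{-N_\gamma}$ times the number of choices of the hanging subtrees.
- $F_\gamma,G_\gamma$ are the averages of $F,G$ over these choices, regarded as functions of $S_v$.
- $\nu_\gamma(j)$ is the value of $\nu(v)$ when $|S_v|=j$.

By (6) with $h_v=\Theta(|S_{\bar v}|)-\Theta(|S_v|)$,
$$\sum_k\mu_k\omega_kd_k(F,G)=\sum_\gamma Q_\gamma\sum_{j<s}W_\gamma(j)\,d_j(F_\gamma,G_\gamma),$$
$$W_\gamma(j):=\mu_j\nu_\gamma(j)\cdot\omega_{N_\gamma+j}\big[\Theta(j+b_\gamma+1)-\Theta(j)\big].$$
Here and below we sum only over spines with $\kappa m-s\le N_\gamma\le(1-\kappa)m$. We have $W_\gamma(s)=0$, and we claim that
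$$|W_\gamma(j)-W_\gamma(j-1)|\lesssim\mu_j\zeta_\gamma\nu_\gamma(s)/s,\qquad1\le j\le s.\tag{14}$$
The factor after the dot is $O(\zeta_\gamma)$ and has increments $O(\zeta_\gamma/s)$. By Lemma 1, the factor before the dot has increments $O(\mu_j\nu_\gamma(j)/j)$. These matter only if $j+b_\gamma\ge s/2$, and then
$$\frac{\nu_\gamma(j)}{\nu_\gamma(s)}\le\frac{\xi(j,b_\gamma)}{\xi(s,b_\gamma)}\lesssim\frac{j^2}{s^2}.$$
This proves (14).

Summation by parts, Lemma 3 and Cauchy-Schwarz now bound the square in the statement by $Cs^{-1/2}\Sigma_1\Sigma_2$, where
$$\Sigma_1:=\sum_\gamma Q_\gamma\zeta_\gamma\nu_\gamma(s)^2,$$
$$\Sigma_2:=\sum_\gamma Q_\gamma\zeta_\gamma\sum_{j<s}\mu_j\big[s^{z-2}\mathcal E_j(F_\gamma,G_\gamma)+\operatorname{Var}_j(F_\gamma-G_\gamma)\big].$$
A node with spine $\gamma$ and $|S_v|<2s$ lies in $A_i$ for at least $s\zeta_\gamma$ values $i<3s$. Thus, for any $H\ge0$,
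$$\sum_\gamma Q_\gamma\zeta_\gamma\sum_{j<2s}\mu_jH(\gamma,j)\le\frac1s\sum_{i<3s}\sum_{k\in I}\mu_k\mathbb E_k\sum_{v\in A_i}H(\gamma_v,|S_v|).\tag{15}$$
Since $\nu_\gamma(s)^2\lesssim s^{1/2}\sum_{s\le j<2s}\mu_j\nu_\gamma(j)^2$, (15) and part 3 of Lemma 1 give
$$\Sigma_1\le C_\kappa(\kappa')^cs^{1/2}m^{-1/2}.$$

To bound $\Sigma_2$, let $\mathcal G$ record $A_i$ and the sizes at its nodes, and put $D:=F-G$. Conditional independence gives
$$\sum_{v\in A_i}\operatorname{Var}\big(\mathbb E[D\mid\mathcal G,S_v]\,\big|\,\mathcal G\big)\le\operatorname{Var}(D\mid\mathcal G).$$
The spines of the nodes of $A_i$ are determined by $\mathcal G$. Hence $F_\gamma-G_\gamma$ is an average of the functions $\mathbb E[D\mid\mathcal G,S_v=\cdot\,]$, with weights independent of the argument. By convexity,
$$\mathbb E_k\sum_{v\in A_i}\operatorname{Var}_{|S_v|}(F_{\gamma_v}-G_{\gamma_v})\le\operatorname{Var}_kD.$$
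By convexity and (6), the corresponding sum of energies is at most $\mathcal E_k(F,G)$. So (15) gives
$$\Sigma_2\le3\sum_{k\in I}\mu_k\big[s^{z-2}\mathcal E_k(F,G)+\operatorname{Var}_kD\big].$$
It remains to choose $\kappa'$ small, and then $m_0$ so large that $s\ge4$. ∎

**Lemma 6.** $r_n\lesssim(n+1)^{z-2}$.

*Proof.* Let $n\ge1$ and $\Lambda:=\max_{k<n}r_k(k+1)^{2-z}$. For $1\le m\le n$, $f$ on $\mathcal T_{m+1}$ and $g$ on $\mathcal T_m$, put $k'=m-1-k$ and
$$\Xi_m:=\sum_kP_m(k)\big[(k'+1)\xi(k,k')d_k^{\mathrm L}+(k+1)\xi(k',k)d_k^{\mathrm R}\big].$$
We claim that for every $\eta>0$
$$\Xi_m^2\le(C_\eta+\eta\Lambda)\,m^{z-3/2}B_m.\tag{16}$$
For bounded $m$ this follows from $r_k\le1$. For large $m$ it suffices to treat the left terms. Split them using a Lipschitz cutoff $\chi(k/m)\in[0,1]$, where $\chi$ is supported in $[\kappa,1-\kappa]$ and equals $1$ on $[2\kappa,1-2\kappa]$.

By Lemma 1,
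$$P_m(k)(k'+1)\xi(k,k')^2r_k\lesssim\Lambda m^{z-2}(k'+1)^{-1/2}.$$
By Cauchy-Schwarz, the square of the part with $1-\chi$ is therefore $\lesssim\sqrt\kappa\,\Lambda m^{z-3/2}B_m$.

In the part with $\chi$, the coefficient of $d_k^{\mathrm L}$ has the form $C_\kappa m\mu_k\omega_k$, with $\omega$ as in Lemma 5. Let $F(U)$ and $G(U)$ be the averages of $f(U,\cdot)$ and $g(U,\cdot)$ over the right subtree. Then
$$d_k(F,G)=d_k^{\mathrm L},\qquad\mathcal E_k(F,G)\le e_k^{\mathrm L},\qquad\operatorname{Var}_k(F-G)\le r_{k'}e_k^{\mathrm R}.$$
On $I$ we have $m\mu_k\le C_\kappa P_m(k)t_k$ and $r_{k'}\le C_\kappa\Lambda m^{z-2}$. Lemma 5 with parameter $\eta'$ thus bounds the square of this part by $C_\kappa'(C_0+\eta'\Lambda)m^{z-3/2}B_m$. Choosing first $\kappa$ and then $\eta'$ proves (16).

Now use (6) with $h_v=(|S_{\bar v}|-|S_v|)/n$, and group brothers together. With sums over internal nodes, this gives
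$$nd_n=\mathbb E_n\sum_v\nu(v)\Xi_v,\qquad n\mathcal E_n=\mathbb E_n\sum_vB_v.$$
By (16), Cauchy-Schwarz, $\nu\le1$ and part 4 of Lemma 1,
$$r_n(n+1)^{2-z}\le C(C_\eta+\eta\Lambda).$$
Taking $\eta=1/(2C)$ proves the lemma by induction. ∎

## 6 Functional Inequalities on Binary Trees

Let $n\ge1$, let $f$ be defined on $\mathcal T_{n+1}$, and let $g$ be defined on $\mathcal T_n$. Denote by $b_i$ and $V_i$ the mean and variance of $f$ given $|T_1|=i$, and put $\phi_i:=(b_i^2+V_i)^{1/2}$.

Let $\Phi(f)$ be $\operatorname{Var}f$ or $\operatorname{Ent}f^2$. It is the mean of its conditional version given $|T_1|$, plus a *split term*. The split term is $\operatorname{Var}b$ or $\operatorname{Ent}\phi^2$, respectively, under $P_{n+1}$.

Suppose that $\Phi_{k+1}\le A(k+1)^p\mathcal E_k$ for all $k<n$, where $p\ge1$. As $c_{k+1}/c_k$ increases, both $P_{n+1}(k)$ and $P_{n+1}(k+1)$ are at most $P_n(k)$. Tensorization then bounds the conditional part by
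$$A\sum_kP_n(k)\big[(k+1)^pe_k^{\mathrm L}+(k'+1)^pe_k^{\mathrm R}\big]\le A(n+1)^p\mathcal E_n-A(n+1)^{p-1}B_n.$$
Consequently, *to prove $\Phi_{n+1}\lesssim(n+1)^p\mathcal E_n$ for all $n$, it suffices to bound the split term by $Cn^{p-1}B_n$.* The same holds within the class of symmetric functions.

Put $e_k:=[(k'+1)e_k^{\mathrm L}+(k+1)e_k^{\mathrm R}]/t_k\ge e_k^{\mathrm L}+e_k^{\mathrm R}$. Then
$$B_n\asymp\sum_kt_k^{-1/2}e_k\ge n^{-1/2}\sum_ke_k.$$
Note that $b_{k+1}-b_k=d_k^{\mathrm L}-d_k^{\mathrm R}$ and $n/(k+1)\le2(k'+1)/t_k$. Hence Lemma 6 and $z>1$ give
$$(b_{k+1}-b_k)^2\lesssim r_ke_k^{\mathrm L}+r_{k'}e_k^{\mathrm R}\lesssim n^{z-2}e_k.\tag{17}$$

**Lemma 7.** *For symmetric $f$ and $g$,*
$$\operatorname{Var}_{n+1}f+\operatorname{Var}_ng\lesssim(n+1)^z\mathcal E_n,\qquad|\operatorname{Var}_{n+1}f-\operatorname{Var}_ng|\lesssim(n+1)^{z-1}\mathcal E_n.$$

*Proof.* By symmetry $b_i=b_{n-i}$. Thus (17) yields
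$$\sum_iP_{n+1}(i)(b_i-b_0)^2\lesssim\sum_{1\le i\le n/2}i^{-1/2}\sum_{k<i}(b_{k+1}-b_k)^2\lesssim n^{z-1}B_n.\tag{18}$$
This proves the bound for $\operatorname{Var}f$. The coupling of Theorem 1 gives $\operatorname{Var}g\le2\operatorname{Var}f+2\mathcal E_n$.

Let $H_n$ be the best constant in $|\operatorname{Var}f-\operatorname{Var}g|\le H_n\mathcal E_n$, so that $H_0=0$. We may assume $\mathbb E_ng=0$. Applying (6) to $f^2,g^2$ and the cut $A=A_{\lfloor n/2\rfloor}$, we find
$$\operatorname{Var}f-\operatorname{Var}g=\mathbb E_n\sum_{v\in A}\nu(v)\big[\operatorname{Var}_vf-\operatorname{Var}_vg+2d_v\mathbb E_vg+d_v^2\big]-d_n^2.$$
On $A$ we have $\nu(v)\lesssim(|S_v|+1)^2/n^2$. By Lemma 6, both $\mathbb E_n\sum_{v\in A}\nu(v)d_v^2$ and $d_n^2$ are $\lesssim n^{z-2}\mathcal E_n$. By Cauchy-Schwarz, the cross term is
$$\lesssim\big(n^{z-2}\mathcal E_n\operatorname{Var}g\big)^{1/2}\lesssim n^{z-1}\mathcal E_n.$$
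Therefore $H_n\le\max_{k\le n/2}H_k+Cn^{z-1}$, and $z>1$ gives the claim. ∎

**Lemma 8.** *For all $f$ and $g$,*
$$\operatorname{Ent}_{n+1}f^2\lesssim(n+1)^{z+1/2}\mathcal E_n(f,g).$$
*For symmetric $f$ and $g$, the exponent $z+1/2$ can be replaced by $z+1/4$.*

*Proof.* We bound the split term. Replace $f$ and $g$ by their root mean squares over the group generated by the flips at non-root nodes. This leaves $\phi$ unchanged and, by the triangle inequality, does not increase $e_k^{\mathrm L}$ or $e_k^{\mathrm R}$. So we may assume that $f$ and $g$ are nonnegative and symmetric in each of the two subtrees.

Let $U_k$ be the variance of $g$ given $|S_1|=k$. Tensorization and Lemma 7 give $U_k\lesssim n^ze_k$.

Decompose $V_{k+1}$ and $U_k$ by conditioning on the right subtree. By Lemma 7, the mean conditional variances differ by $O(n^{z-1}e_k)$. The conditional means differ by at most $(r_ke_k^{\mathrm L})^{1/2}$ in $L^2$, so their variances differ by at most $2(U_kr_ke_k^{\mathrm L})^{1/2}+r_ke_k^{\mathrm L}$. With (17) and the mirror argument, we obtain
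$$|V_{k+1}-U_k|+|V_k-U_k|\lesssim n^{z-1}e_k.\tag{19}$$
From (17), (19) and $\min_kU_k\le n^{-1}\sum_kU_k$ it follows that
$$(\max b-\min b)^2+\max V\lesssim n^{z-1}\sum_ke_k\lesssim n^{z-1/2}B_n.$$
As $0\le\phi_i-b_i\le V_i^{1/2}$, the same bound holds for $(\max\phi-\min\phi)^2$. With $M:=\max\phi^2$, the inequality $\log y\le y-1$ gives
$$\operatorname{Ent}\phi^2\le\mathbb E\Big[\phi^2\log\frac{\phi^2}M-\phi^2+M\Big]\le\frac{\mathbb E(M-\phi^2)^2}M\le4(\max\phi-\min\phi)^2.$$
This proves the first claim.

In the symmetric case also $V_i=V_{n-i}$. Then (19) gives
$$\sum_iP_{n+1}(i)|V_i-V_0|\lesssim\sum_kt_k^{-1/2}|V_{k+1}-V_k|\lesssim n^{z-1}B_n.$$
Since $(\phi_i-\phi_0)^2\le(b_i-b_0)^2+|V_i-V_0|$, (18) yields $\operatorname{Var}\phi\lesssim n^{z-1}B_n$. For any positive law $P$ on a finite set, $\operatorname{Ent}\phi^2\lesssim\log(2/\min P)\operatorname{Var}\phi$ (Diaconis and Saloff-Coste, 1996, Theorem A.1). So the split term is $\lesssim n^{z-1}\log(n+2)B_n\lesssim n^{z-3/4}B_n$. ∎

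## 7 Speed of the MH Chain

**Theorem 3.** *Let $\theta$ be given by (2). There are absolute constants $c,C>0$ such that, for every $\ell\ge2$ and every $R:\mathcal T_\ell\to\mathbb R$,*
$$ce^{-C_R}\ell^\theta\le\mathrm{gap}^{-1}\le\alpha^{-1}\le Ce^{C_R}\ell^\theta.\tag{20}$$
*For $0<\varepsilon<1/2$, the mixing time satisfies*
$$\big(ce^{-C_R}\ell^\theta-1\big)\log\frac1{2\varepsilon}\le\tau(\varepsilon)\le Ce^{C_R}\ell^\theta\big(\log(\ell+C_R)+\log\varepsilon^{-1}\big).\tag{21}$$

**Remark 1.** The CART risks of Ispány and Krasznahorkay (2006) have $C_R\le1/2$. For them, (21) gives $\tau(\varepsilon)\asymp\ell^\theta\log\varepsilon^{-1}$ whenever $\ell$ is large and $\varepsilon\le1/\ell$.

*Proof.* Since $\log\pi(T)^{-1}\le\ell\log4+C_R$, (21) follows from (20) and Theorem 2. The middle inequality of (20) is also part of Theorem 2.

A tree in $\mathcal T_{\ell-1}$ has $\ell$ leaves, so
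$$\sum_{S\in\mathcal T_{\ell-1}}\sum_{\{u,u'\}}\big(f(S+u)-f(S+u')\big)^2=\ell c_{\ell-1}\min_g\mathcal E_{\ell-1}(f,g).\tag{22}$$
Put $\pi_+:=c_\ell\max\pi$ and $\pi_-:=c_\ell\min\pi$, so that $\pi_+/\pi_-=e^{C_R}$. Entropy and variance are infima of means of nonnegative functions. Hence, as in Holley and Stroock (1987),
$$\operatorname{Ent}_\pi\le\pi_+\operatorname{Ent}_\ell,\qquad\operatorname{Var}_\pi\ge\pi_-\operatorname{Var}_\ell.$$

*Upper bound.* By (7), (22) and $p(T)\le\ell$,
$$\mathcal D(f)\gtrsim\pi_-\ell^{-1}\min_g\mathcal E_{\ell-1}(f,g).$$
Lemma 8 now gives $\alpha^{-1}\lesssim e^{C_R}\ell^{z+3/2}$.

*Lower bound.* Our test function indicates which of the two root subtrees would survive longer in the process of Section 4. We first show that
$$\mu_k\mathbb E_k(1-\psi_s)^2\lesssim s^{-3/2},\qquad k\ge0.\tag{23}$$
Only $1\le k\le s$ needs proof. By Lemma 4, some $j\in[k,2k)$ has $\mathcal E_j(\psi_s,\psi_s)\lesssim k^{1/2}s^{-z-1/2}$. Lemma 7 then gives $\operatorname{Var}_j\psi_s\lesssim(k/s)^{z+1/2}$. Moreover, $\psi_s(\circ)=1$, so Lemmas 4 and 6 give
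$$(1-\mathbb E_j\psi_s)^2\le\sum_{i<j}\frac{r_i}{\mu_i}\cdot\sum_{i<j}\mu_i\mathcal E_i(\psi_s,\psi_s)\lesssim(k/s)^{z+1/2}.$$
By Theorem 1, $\mathbb E_k(1-\psi_s)^2\le\mathbb E_j(1-\psi_s)^2$. As $z>1$, (23) follows.

Let $s_i:=2^i$, $\chi_0:=1$, and $\chi_i:=(1-\psi_{s_i})^2$ for $i\ge1$. These functions decrease to $0$ as $i\to\infty$. Given $T=(T_1,T_2)$, take independent random integers $I_1,I_2\ge0$ with $\mathbb P(I_j\ge i)=\chi_i(T_j)$, and set
$$f(T):=\mathbb E\operatorname{sgn}(I_1-I_2).$$
Then $f$ changes sign under the root flip, and
$$f(T_1+u,T_2)-f(T_1,T_2)=\sum_{i\ge1}\big(\chi_i(T_1+u)-\chi_i(T_1)\big)(\chi_{i-1}-\chi_{i+1})(T_2).$$
The last factors are nonnegative and sum to at most $2$. By (23) and Lemma 4,
$$\Pi_i(k):=\mu_k\mathbb E_k(\chi_{i-1}-\chi_{i+1})\lesssim s_i^{-3/2}\min\{1,(s_i/k)^4\}.$$
Let $n=\ell-1$. One of $k,k'$ is at least $(n-1)/2$, so Cauchy-Schwarz and Lemma 4 give
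$$\begin{aligned}\mathcal E_n(f,f)&\lesssim n^{3/2}\sum_{i\ge1}\sum_{k<n}\mu_k\mathcal E_k(\psi_{s_i},\psi_{s_i})\,\Pi_i(k')\\&\lesssim n^{3/2}\sum_{i\ge1}s_i^{-z-2}\min\{1,(s_i/n)^4\}\lesssim n^{-z-1/2}.\end{aligned}$$

Exactly $\binom{\ell-1}{2j-2}2^{\ell-2j+1}c_{j-1}$ trees in $\mathcal T_\ell$ have $p(T)=j$; this is the classical count behind Touchard's identity. Thus at most $2^\ell(10e)^{\ell/10}\le3^\ell$ trees have $p(T)\le\ell/20$. Since $|f|\le1$, the edges meeting these trees contribute $\lesssim\pi_+3^\ell/c_\ell$ to $\mathcal D(f)$. For the other edges we use (7) and (22). Altogether,
$$\mathcal D(f)\lesssim\pi_+\big(\ell^{-1}\mathcal E_{\ell-1}(f,f)+3^\ell/c_\ell\big)\lesssim\pi_+\ell^{-\theta}.$$

Finally, $f\ge\chi_1(\bullet)>0$ when $T_2=\circ$, and $f\le-\chi_1(\bullet)$ when $T_1=\circ$. Each event has uniform probability $c_{\ell-1}/c_\ell\ge1/4$. Hence $\operatorname{Var}_\pi f\gtrsim\pi_-$, and $\mathrm{gap}\lesssim e^{C_R}\ell^{-\theta}$. ∎

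For symmetric risks, in particular for the uniform target, the logarithm can be removed.

**Theorem 4.** *If $R$ is symmetric, then $\tau(\varepsilon)\asymp\ell^\theta\log\varepsilon^{-1}$ for all $\varepsilon\le1/4$ and $\ell\ge\ell_0$. Here $\ell_0$ and the constants depend only on an upper bound for $C_R$.*

*Proof.* By (21) and the standard inequality $\tau(\varepsilon)\le\lceil\log_2\varepsilon^{-1}\rceil\tau(1/4)$, it suffices to show that $\tau(1/4)=O(\ell^\theta)$.

The kernel commutes with flips, so the orbit of the current tree is itself a reversible Markov chain. By (22) and the second claim of Lemma 8, its inverse log-Sobolev constant is $O(\ell^{\theta-1/4})$. Let $X$ be the MH chain from any starting tree, and let $X'$ be a stationary copy. By Theorem 2, at some time $O(\ell^\theta)$ they can be coupled to lie in the same orbit with probability at least $0.99$.

On this event write $X=hX'$. Here $h$ consists of automorphisms $h_1,h_2$ acting on the two subtrees of $X'$, possibly followed by the root flip. Continue by setting $X_{t+1}=hX'_{t+1}$. As soon as the $j$th subtree of $X'$ equals $\circ$, reset $h_j$ to the identity. This does not change $hX'$, so the coupling is valid.

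A stationary chain avoids a set $A$ for $t$ steps with probability at most $\exp\{-t\,\mathrm{gap}\,\pi(A)\}$. Indeed, $\operatorname{Var}_\pi f\ge\pi(A)\mathbb E_\pi f^2$ whenever $f$ vanishes on $A$, which bounds the norm of the killed kernel by $1-\mathrm{gap}\,\pi(A)$. Each set $\{T_j=\circ\}$ has measure at least $e^{-C_R}/4$. By (20), both sets are visited within $O(\ell^\theta)$ further steps with probability at least $0.99$.

After both resets, $X$ equals $X'$ or its root flip. So the law of $X$ has a part of mass at least $0.98$ that is bounded by $2\pi$. By $L^2$ contraction, another $O(\mathrm{gap}^{-1})$ steps bring the variation distance below $1/4$. ∎

## 8 Conclusions

The prune-and-grow search on trees with $\ell$ internal nodes relaxes in time of exact order $\ell^{2.76498\ldots}$, for every risk of bounded range. This replaces the exponent $4$ in (1) by the optimal one and reduces the factor $e^{2C_R}$ to $e^{C_R}$.

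Two limitations remain. For fixed $\varepsilon$ and a non-symmetric risk, the bounds in (21) differ by a factor $\log\ell$. Our constants are also not explicit, so (1) may still be numerically smaller for small trees.
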